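# Spectral Conjugate Gradient Recurrences Can Ignore Outlying Hessian Eigenvalues of Any Strongly Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a quadratic, $k+1$ conjugate gradient steps remove the influence of the $k$ largest eigenvalues. We prove that the two-term recurrence has this ability globally on strongly convex functions. Suppose that the Hessian is bounded below by $\mu I$ and has, at each point, at most $k$ eigenvalues above $L$. Then from every point there are real conjugate parameters for which $k+1$ exact line searches reduce the optimality gap by a factor depending only on $k$ and $L/\mu$. The outlying eigenvalues may be unbounded, and their eigenvectors may vary from point to point. If the stiff directions lie in a fixed subspace, then $2k+1$ steps give the factor $1-\mu/L$, and there is a version without strong convexity. The parameters come from an argument of Borsuk–Ulam type and depend on the objective, not only on past iterates. We show that this is unavoidable and that $k$ steps do not suffice.

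## 1. Introduction

Throughout, $\mathbb R^m$ carries its standard inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The task is to minimize a continuously differentiable function $f:\mathbb R^m\to\mathbb R$ with minimum value $f^*$. Put $\Delta(x)=f(x)-f^*$. Along a sequence $\{x_n\}$ we write
$$g_n=\nabla f(x_n),\qquad s_n=x_{n+1}-x_n,\qquad y_n=g_{n+1}-g_n,\qquad \Delta_n=\Delta(x_n).$$

Conjugate gradient (CG) methods go back to Hestenes and Stiefel [1] and Fletcher and Reeves [2]. In the spectral form of Birgin and Martínez [3] they read
$$x_{n+1}=x_n+\alpha_nd_n,\qquad d_0=-g_0,\qquad d_n=-\theta_ng_n+\beta_{n-1}d_{n-1}. \tag{1}$$
Much of the subject concerns the choice of $\theta_n$ and $\beta_n$. Dai and Liao [4] introduced the family
$$\beta_n=\frac{\langle g_{n+1},z_n\rangle-t_n\langle g_{n+1},s_n\rangle}{\langle d_n,z_n\rangle} \tag{2}$$
with $z_n=y_n$. Choices of $t_n$ that guarantee descent appear in [5, 6]. Sahu, Sharma, Gautam and Reich [7] use a modified secant vector, which for convex $f$ is $z_n=y_n+\nu\|g_n\|^rs_n$. They select $\theta_n$ so that $d_n$ imitates a quasi-Newton direction, and they prove that $\liminf\|g_n\|=0$. The best choice of $t_n$ is among the open problems listed by Andrei [8].

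These constructions aim to make a two-term recurrence cope with ill-conditioning. On quadratics it does. If all but the $k$ largest eigenvalues of the Hessian lie in $[\mu,L]$, then linear CG satisfies
$$\Delta_{k+1}\le\Big(\frac{L-\mu}{L+\mu}\Big)^2\Delta_0, \tag{3}$$
however large the remaining eigenvalues are. This is the partial conjugate gradient theorem [9, Chapter 9]; see also [10].

Beyond quadratics, the related results known to us are local, concern special functions, or use richer iterations. Luenberger's application of (3) to penalty functions [11] and Cohen's $m$-step quadratic convergence [12] are asymptotic. So is the theorem of Kuruzov, Dorofeev and Gasnikov [13] on subspace methods near a minimizer where the Hessian is a low-rank perturbation of a multiple of the identity. Variants of CG terminate on nonlinear scalings of quadratics [14] and on conic functions [15]. The Krylov method of [16] exploits the Hessian spectrum globally, but it is a second-order method. The global bounds for the classical nonlinear CG formulas involve the largest eigenvalue [17], and even the greedy choice of $\beta_n$ can be as slow as steepest descent [13].

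We ask whether the recurrence (1) is capable of a global bound like (3) when its parameters are chosen as well as possible. The view of an algorithm's coefficients as controls also appears in [18], where linear CG is recovered on quadratics. We use the following assumptions, in which
$$D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle .$$

- **(A1)** $f$ is convex and continuously differentiable, and $C_0=\{x:f(x)\le f(x_0)\}$ is bounded.
- **(A2)** $f\in C^2(\mathbb R^m)$, $0\le k<m$ and $0<\mu\le L$. For every $x$, we have $\nabla^2f(x)\succeq\mu I$, and at most $k$ eigenvalues of $\nabla^2f(x)$ exceed $L$.
- **(A3)** $0\le\mu\le L$, $L>0$, and $f-\frac\mu2\|\cdot\|^2$ is convex. There is a $k$-dimensional subspace $V$ such that $D(x+h,x)\le\frac L2\|h\|^2$ for all $x$ and all $h\perp V$.

Neither (A2) nor (A3) requires a Lipschitz gradient. Our main result, Theorem 8, shows that under (A2) some choice of parameters contracts the gap by the factor
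$$1-\frac{\mu^2}{300(k+1)^7L^2}$$
in at most $k+1$ exact line searches, from any point and in any dimension. Under (A1) and (A3), Theorem 9 gives the factor $1-\mu/L$ in at most $2k+1$ searches.

These are existence theorems, and we give no efficient way to compute the parameters. Proposition 12 shows that no formula based on the past line searches has either property, whatever signs it allows.

## 2. Preliminaries

This section fixes terminology and collects four lemmas. Assumption (A1) is in force throughout; it follows from (A2).

A *spectral run of length $N\ge0$* is a sequence $x_0,\dots,x_N$ generated by (1) with real parameters such that
$$d_n\ne0\quad\text{and}\quad\langle g_{n+1},d_n\rangle=0\qquad(0\le n<N). \tag{4}$$
By convexity, $x_{n+1}$ then minimizes $f$ on the line $x_n+\mathbb Rd_n$. A *CG run* is a spectral run with all $\theta_n=1$. It satisfies the sufficient descent identity $\langle g_n,d_n\rangle=-\|g_n\|^2$. Two CG runs can be joined by taking $\beta=0$ at the junction.

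If $f-\frac\mu2\|\cdot\|^2$ is convex, then along every spectral run
$$\|g_n\|^2\ge2\mu\Delta_n,\qquad \Delta_n-\Delta_{n+1}=D(x_n,x_{n+1})\ge\tfrac\mu2\|s_n\|^2. \tag{5}$$

**Lemma 1.** *The endpoint of a spectral run of length $N$ is the endpoint of a CG run of length at most $N$ from the same point.*

*Proof.* We show by induction that $x_{n+1}$ ends a CG run of length at most $n+1$ whose last direction is a nonzero multiple of $d_n$. This is clear for $n=0$. If $\theta_{n+1}\ne0$, append a step along $d_{n+1}/\theta_{n+1}$. If $\theta_{n+1}=0$, then $x_{n+2}$ minimizes $f$ on the same line as $x_{n+1}$ and can replace it. ∎

The next lemma is the parity argument from a standard proof of the Borsuk–Ulam theorem [19, Section 2.2].

**Lemma 2.** *Let a finite group $G$ act smoothly and freely on a smooth $d$-dimensional manifold $X$ without boundary, and linearly on $\mathbb R^d$. Let $H:X\times[0,1]\to\mathbb R^d$ be continuous and equivariant, with compact zero set. Suppose that $H(\cdot,0)$ is smooth and that its zeros are nondegenerate and form one orbit. Then $H(\cdot,1)$ has a zero.*

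*Proof.* Regard $H$ as a section of a rank $d$ vector bundle over $(X/G)\times[0,1]$. After reparametrization, it is independent of the second variable $\tau$ near $\tau=0$. Choose a relatively compact open set $U\subset X/G$ such that all zeros lie in $U\times[0,1]$.

Suppose that there is no zero at $\tau=1$. By approximation and transversality [20, Chapters 2 and 3], a small perturbation, unchanged near $\tau=0$, is smooth and transverse to the zero section over $U\times[0,1]$. It has no zeros on $\partial U\times[0,1]$ or on $\overline U\times\{1\}$. Its zero set in $U\times[0,1]$ is therefore a compact one-dimensional manifold with exactly one boundary point, which is impossible. ∎

Under (A2) the stiff eigenspace moves. The following lemma replaces it, at any prescribed scale, by a single subspace. The proof combines two classical devices: a maximal-volume basis, as used in the theory of widths [21], and touching a graph by a paraboloid [22].

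**Lemma 3.** *Assume (A2). For every $x_0$ and every $\eta>0$ there is a subspace $V$ with $\dim V\le k$ such that*
$$\operatorname{dist}(\nabla f(x)-g_0,V)\le2(k+1)\sqrt{2L\eta}\;\max\Big\{1,\frac{D(x_0,x)}{\eta}\Big\}\quad\text{for all }x. \tag{6}$$

*Proof.* Put $N=k+1$ and
$$K=\{v:\ f(x_0+u)\ge f(x_0)+\langle g_0+v,u\rangle-\eta\ \text{ for all }u\}.$$
This set is compact and convex, and it contains $0$. For any $x$ and $u$, convexity gives
$$f(x_0+u)\ge f(x_0)+\langle\nabla f(x),u\rangle-D(x_0,x).$$
Averaging this with the tangent inequality at $x_0$ shows that $t(\nabla f(x)-g_0)\in K$ whenever $0\le t\le1$ and $tD(x_0,x)\le\eta$. It therefore suffices to find $V$ with $\operatorname{dist}(v,V)\le2N\sqrt{2L\eta}$ for all $v\in K$.

If $K$ spans at most $k$ dimensions, take its span. Otherwise choose $v_1,\dots,v_N\in K$ spanning a parallelepiped of maximal $N$-dimensional volume. Let $E$ be their span, let $V_j$ be the span of all of them except $v_j$, and put $h_j=\operatorname{dist}(v_j,V_j)>0$. By maximality, $\operatorname{dist}(v,V_j)\le h_j$ for every $v\in K$. Take $V=V_j$ for an index attaining $h=\min_jh_j$. It remains to show that $\rho=h/(2N)$ satisfies $\rho^2\le2L\eta$.

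If $w=\sum a_jv_j$, then $|a_j|\le\|w\|/h$. Put $\bar v=\frac1{2N}\sum v_j$. For $w\in E$ with $\|w\|\le\rho$, all coefficients of $\bar v+w$ lie in $[0,1/N]$, so $\bar v+w\in K$. Consequently
$$f(x_0+u)\ge f(x_0)+\langle g_0+\bar v,u\rangle+\rho\|u\|-\eta\qquad(u\in E).$$

Suppose that $\rho^2>2L'\eta$ for some $L'>L$, and define on $E$
$$\psi(u)=f(x_0+u)-f(x_0)-\langle g_0+\bar v,u\rangle-\tfrac{L'}2\|u\|^2.$$
On the sphere $\|u\|=\rho/L'$ we have $\psi\ge\rho^2/(2L')-\eta>0=\psi(0)$. So $\psi$ has a local minimum inside that sphere. At the corresponding point, the restriction of $\nabla^2f$ to $E$ is at least $L'I$. Since $\dim E=k+1$, the Courant–Fischer theorem contradicts (A2). ∎

The last lemma is the usual cocoercivity argument [23, Theorem 2.1.5], restricted to $V^\perp$.

**Lemma 4.** *Assume (A3), and let $P$ be the orthogonal projection onto $V^\perp$. Along a spectral run,*
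$$\|P(y_n-\mu s_n)\|^2\le(L-\mu)\,\epsilon_n^2,\qquad\text{where }\ \epsilon_n=\big(2(\Delta_n-\Delta_{n+1})-\mu\|s_n\|^2\big)^{1/2}.$$

*Proof.* Define $\tilde D$ like $D$, but for the convex function $f-\frac\mu2\|\cdot\|^2$. Then $\tilde D(x_n,x_{n+1})=\epsilon_n^2/2$. For $h\perp V$,
$$0\le\tilde D(x_n+h,x_{n+1})\le\tfrac12\epsilon_n^2-\langle y_n-\mu s_n,h\rangle+\tfrac{L-\mu}2\|h\|^2.$$
The claim follows by minimizing over the multiples $h$ of $P(y_n-\mu s_n)$. ∎

## 3. Selection of the parameters and convergence analysis

Only the ratio of $\theta_n$ to $\beta_{n-1}$ affects the line that is searched, so we place this pair on the unit circle. The resulting symmetry allows us to impose $N$ conditions on the direction $d_N$.

Fix $x_0$ and $N\ge1$. Let $X=(S^1)^N\times\mathbb R^N$, with points
$$\omega=\big((\theta_1,\beta_0),\dots,(\theta_N,\beta_{N-1});\ \alpha_0,\dots,\alpha_{N-1}\big).$$
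The recurrence (1) defines $x_n,g_n,d_n$ for $0\le n\le N$ as continuous functions of $\omega$. No line search condition is imposed yet. With $\theta_0=1$, we have
$$d_N=-\sum_{n=0}^Nc_ng_n,\qquad c_n=\theta_n\beta_n\beta_{n+1}\cdots\beta_{N-1}. \tag{7}$$
When (4) holds, $\|d_n\|^2=\theta_n^2\|g_n\|^2+\beta_{n-1}^2\|d_{n-1}\|^2$, and hence
$$\|d_N\|^2=\sum_{n=0}^Nc_n^2\|g_n\|^2. \tag{8}$$
Thus this one combination of the gradients has the norm it would have if they were mutually orthogonal.

For $1\le n\le N$, let $\iota_n:X\to X$ reverse the signs of $\theta_n$ and $\beta_{n-1}$ and, if $n<N$, also those of $\alpha_n$ and $\beta_n$. This reverses $d_n$ and leaves every iterate and every other direction unchanged. The maps $\iota_n$ generate a group $G\cong\mathbb Z_2^N$. Its action is free, because a product of distinct generators with least index $n$ sends $(\theta_n,\beta_{n-1})$ to its antipode.

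Call a function on $X$ *odd* if it changes sign under $\iota_N$ and is invariant under $\iota_1,\dots,\iota_{N-1}$. The functions $d_N$ and $c_0,\dots,c_N$ are odd.

**Proposition 5.** *Assume (A1), and suppose that no CG run of length at most $N$ from $x_0$ ends at a minimizer. Let $\Phi:X\to\mathbb R^N$ be continuous and odd. Then some $\omega\in X$ defines a spectral run with $\Phi(\omega)=0$ and with $g_n\neq0$, $d_n\ne0$ for $0\le n\le N$.*

*Proof.* For $\tau\in[0,1)$ consider the $2N$ equations
$$(1-\tau)\alpha_n+\tau\langle g_{n+1},d_n\rangle=0\qquad(0\le n<N), \tag{9}$$
$$(1-\tau)(c_1,\dots,c_N)+\tau\Phi=0. \tag{10}$$
Their left sides form an equivariant map. Indeed, for $n<N$ the map $\iota_n$ reverses only the expression with index $n$ in (9), and $\iota_N$ reverses only (10).

At $\tau=0$ the equations give $\alpha_n=0$ for all $n$ and, successively, $\theta_N=0,\dots,\theta_1=0$. So there are $2^N$ solutions, and they form one orbit. Near each of them the $\theta_n$ and $\alpha_n$ are local coordinates, and at the solution $\partial c_i/\partial\theta_j=\pm\delta_{ij}$. The solutions are therefore nondegenerate.

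Multiplying (9) by $\alpha_n$ shows that $\langle g_{n+1},s_n\rangle\le0$ at every solution. By convexity $f(x_{n+1})\le f(x_n)$, so all iterates lie in $C_0$. With $\gamma=\max_{C_0}\|\nabla f\|$, we obtain
$$\|d_n\|\le(n+1)\gamma,\qquad|\alpha_n|\le\frac{N\gamma^2}{1-\tau}.$$
The solution set is thus compact over every interval $[0,\bar\tau]$ with $\bar\tau<1$. By Lemma 2, a solution exists for every $\tau<1$.

Let $\tau\to1$ along a sequence on which all $\theta_n$, $\beta_n$ and $x_n$ converge. Then $g_n$ and $d_n$ converge too. We check by induction that the limit is a spectral run. By hypothesis $d_0=-g_0\neq0$.

Suppose that the limiting data up to $x_n$ form a spectral run and that the limit of $d_n$ is nonzero. Then $\alpha_n=\langle s_n,d_n\rangle/\|d_n\|^2$ converges, and (9) gives $\langle g_{n+1},d_n\rangle=0$ in the limit. By Lemma 1 and the hypothesis, $g_{n+1}\ne0$. Hence
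$$\|d_{n+1}\|^2=\theta_{n+1}^2\|g_{n+1}\|^2+\beta_n^2\|d_n\|^2>0,$$
which completes the induction. In particular $\omega$ converges, and (10) gives $\Phi(\omega)=0$. ∎

**Proposition 6.** *Assume (A1), and suppose that no CG run of length at most $N$ from $x_0$ ends at a minimizer. For every subspace $W$ with $\dim W\le N$, there is a spectral run of length $N$ with nonzero gradients such that*
$$\sum_{n=0}^N\frac{\operatorname{dist}(g_n,W)^2}{\|g_n\|^2}\ge1. \tag{11}$$

*Proof.* Let $\Phi$ consist of the coordinates of the projection of $d_N$ onto $W$, padded with zeros. Proposition 5 gives a run with $0\neq d_N\perp W$. By (7), the Cauchy–Schwarz inequality and (8),
$$\|d_N\|\le\sum_n|c_n|\operatorname{dist}(g_n,W)\le\|d_N\|\Big(\sum_n\frac{\operatorname{dist}(g_n,W)^2}{\|g_n\|^2}\Big)^{1/2}.\qquad∎$$

**Remark 7.** Any $N+1$ nonzero orthogonal vectors satisfy (11). So (11) is a substitute, valid for general convex functions, for the orthogonality of the residuals of linear CG. In the extreme case $W=\mathbb R^m$ it cannot hold, so some CG run of length at most $m$ ends at a minimizer.

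We can now prove the main result.

**Theorem 8.** *Assume (A2). From every $x_0$ there is a CG run of length at most $k+1$ whose endpoint $x^+$ satisfies*
$$\Delta(x^+)\le\Big(1-\frac{\mu^2}{300(k+1)^7L^2}\Big)\Delta(x_0).$$

*Proof.* Put $N=k+1$ and $\varepsilon=\mu^2/(300N^7L^2)$, and suppose that no such run exists. Then $\Delta_0>0$ and the hypothesis of Proposition 6 holds. Define
$$\ell=\sqrt{2N\varepsilon\Delta_0/\mu},\qquad\xi=\sqrt{2\mu(1-\varepsilon)\Delta_0},\qquad\eta=2\xi\ell.$$
Let $V$ be given by Lemma 3 for this $\eta$. Take the run supplied by Proposition 6 for $W=V+\mathbb Rg_0$.

By Lemma 1 and our supposition, $\Delta_n>(1-\varepsilon)\Delta_0$ for $n\le N$. Hence (5) gives $\|g_n\|\ge\xi$ and
$$\|x_n-x_0\|^2\le N\sum_{i<N}\|s_i\|^2\le\frac{2N}{\mu}(\Delta_0-\Delta_N)\le\ell^2.$$
Since $\xi\ell=2\sqrt{N\varepsilon(1-\varepsilon)}\,\Delta_0\ge\varepsilon\Delta_0$, it follows that
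$$D(x_0,x_n)\le\varepsilon\Delta_0+\ell\|g_n\|\le2\ell\|g_n\|=\eta\,\|g_n\|/\xi.$$
Therefore (6) yields
$$\frac{\operatorname{dist}(g_n,W)}{\|g_n\|}\le\frac{2N\sqrt{2L\eta}}{\xi}.$$
The term with $n=0$ in (11) vanishes, so
$$1\le\frac{8N^3L\eta}{\xi^2}=\frac{16N^3L\ell}{\xi}=16N^{7/2}\,\frac L\mu\sqrt{\frac{\varepsilon}{1-\varepsilon}}\le\frac{16}{\sqrt{299}}<1.$$
This contradiction proves the theorem. ∎

Restarting after each such run reduces the gap by any factor $\epsilon$ within $O\big((k+1)^8(L/\mu)^2\log(1/\epsilon)\big)$ iterations.

For a fixed stiff subspace we can recover the dependence on $L/\mu$ that appears in (3). We spend $k+1$ of the conditions on making $d_N$ a combination of the modified secant vectors $y_n-\mu s_n$.

**Theorem 9.** *Assume (A1) and (A3).*

*(a) If $\mu>0$, there is a CG run of length at most $2k+1$ from $x_0$ whose endpoint satisfies*
$$\Delta(x^+)\le(1-\mu/L)\,\Delta(x_0).$$

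*(b) Let $R$ be the largest distance from a point of $C_0$ to the set of minimizers. For every $j\ge1$ there is a CG run of length at most $j(2k+1)$ from $x_0$ whose endpoint satisfies $\Delta(x^+)\le LR^2/j$.*

*Proof.* Put $N=2k+1$ and $I=\{0,2,\dots,2k\}$. In (b) we use (A3) with $\mu=0$. We may suppose that no CG run of length at most $N$ ends at a minimizer.

*Step 1: the odd map.* Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Define on $X$
$$p_0=-e_0,\qquad p_n=-\theta_ne_n+\beta_{n-1}p_{n-1}\quad(1\le n\le N),$$
$$v_n=e_{n+1}-e_n-\mu\alpha_np_n\quad(n\in I).$$
The linear map $e_i\mapsto g_i$ sends $p_n$ to $d_n$ and $v_n$ to $y_n-\mu s_n$. The vector $p_N$ is odd, and each $v_n$ is $G$-invariant.

The vectors $e_0,v_0,e_2,v_2,\dots,e_{2k},v_{2k}$ form a basis, because their matrix is triangular with unit diagonal. Hence
$$p_N=\sum_{n\in I}(a_ne_n+b_nv_n)$$
with continuous odd coefficients. Let $\Phi$ consist of the $k+1$ numbers $a_n$ and the $k$ coordinates of the projection of $d_N$ onto $V$. Proposition 5 gives a spectral run with
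$$p_N=\sum_{n\in I}b_nv_n,\qquad 0\ne d_N=\sum_{n\in I}b_n(y_n-\mu s_n)\perp V.$$
By Lemma 4,
$$0<\|d_N\|\le\sqrt{L-\mu}\,\sum_{n\in I}|b_n|\epsilon_n. \tag{12}$$

*Step 2: a dual vector.* Give $\mathbb R^{N+1}$ the inner product $[\cdot,\cdot]$, with norm $|\cdot|$, in which the $e_i$ are orthogonal and $|e_i|=\|g_i\|>0$. As in (8), $|p_n|=\|d_n\|$. Write $v_n=w_n-r_n$, where
$$w_n=e_{n+1}-(1-\mu\alpha_n\theta_n)e_n,\qquad r_n=\mu\alpha_n\beta_{n-1}p_{n-1},\qquad r_0=0.$$
Then $r_n\in\operatorname{span}\{e_i:i<n\}$ and $|r_n|\le\mu|\alpha_n||p_n|=\mu\|s_n\|$.

Set $q_0=0$. For $n\in I$ put $q_{n+2}=q_n+\gamma_nw_n$, where $\gamma_n$ is determined by
$$[q_{n+2},v_n]=\gamma_n|w_n|^2-[q_n,r_n]=\operatorname{sgn}(b_n)\,\epsilon_n.$$
The vectors $w_n$ have disjoint supports, so the Cauchy–Schwarz inequality gives
$$|q_{n+2}|^2-|q_n|^2\le\frac{(\epsilon_n+\mu\|s_n\|\,|q_n|)^2}{|w_n|^2}\le\frac{2(\Delta_n-\Delta_{n+1})}{|w_n|^2}\big(1+\mu|q_n|^2\big). \tag{13}$$
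Let $q=q_{2k+2}$. Since $[w_{n'},v_n]=0$ for $n'>n$ in $I$, we have
$$\sum_{n\in I}|b_n|\epsilon_n=[q,p_N]\le|q|\,\|d_N\|.$$
Together with (12), this gives
$$(L-\mu)|q|^2\ge1. \tag{14}$$

*Step 3: proof of (a).* By (5), $|w_n|^2\ge\|g_{n+1}\|^2\ge2\mu\Delta_{n+1}$. So (13) implies
$$1+\mu|q_{n+2}|^2\le\frac{\Delta_n}{\Delta_{n+1}}\big(1+\mu|q_n|^2\big).$$
The gaps are nonincreasing, and hence $1+\mu|q|^2\le\Delta_0/\Delta_N$. By (14), $L>\mu$ and $\Delta_0/\Delta_N\ge L/(L-\mu)$. Lemma 1 now gives (a).

*Step 4: proof of (b).* Here $\mu=0$, and convexity gives $\Delta_n\le R\|g_n\|$. Thus
$$|w_n|^2=\|g_n\|^2+\|g_{n+1}\|^2\ge2\Delta_n\Delta_{n+1}/R^2.$$
By (13) and (14),
$$\frac1L\le|q|^2\le R^2\sum_{n\in I}\Big(\frac1{\Delta_{n+1}}-\frac1{\Delta_n}\Big)\le R^2\Big(\frac1{\Delta_N}-\frac1{\Delta_0}\Big).$$
By Lemma 1, some CG run of length at most $N$ therefore either reaches a minimizer or increases $1/\Delta$ by at least $1/(LR^2)$. Its endpoint lies in $C_0$, so the argument can be repeated $j$ times with the same $R$. ∎

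**Remark 10.** For strictly convex $f$, the Dai–Liao parameter alone realizes these bounds up to an arbitrarily small error. Take a CG run with parameters $\bar\beta_n$, stopped at the first zero gradient if there is one. Evaluate $\langle g_{n+1},z_n\rangle-\bar\beta_n\langle d_n,z_n\rangle$ along it.

- If this number is nonzero, change the exact step by a small amount of the same sign. Then $\langle g_{n+1},s_n\rangle$ has that sign, so (2) equals $\bar\beta_n$ for some $t_n>0$.
- If it is zero, use the exact step and $t_n=1$.

The exact step depends continuously on the point and the direction, so the new iterates tend to the given ones as the changes tend to zero. For small changes they satisfy the strong Wolfe conditions, with any prescribed curvature constant and every sufficiently small Armijo constant.

## 4. Two limiting examples

The first example shows that the run length in Theorem 8 is optimal, and that the length in Theorem 9(a) is optimal within a factor of two.

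**Proposition 11.** *For every $k\ge1$ and $\varepsilon>0$, there are a quadratic on $\mathbb R^{k+1}$ satisfying (A2) and (A3) with $L=\mu=1$ and a point $x_0$ such that every CG run of length at most $k$ has $\Delta(x^+)\ge(1-\varepsilon)\Delta(x_0)>0$.*

*Proof.* Let $f(w,t)=\frac12t^2+\frac\Lambda2\sum_{i=1}^kiw_i^2$, and start at $t=1$, $w_i=\sqrt{\eta/(i\Lambda)}$. Then $2\Delta(x_0)=1+k\eta$. The endpoint is $\pi(\nabla^2f)x_0$ for a polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. Therefore
$$2\Delta(x^+)=\pi(1)^2+\eta\sum_{i=1}^k\pi(i\Lambda)^2\le1+k\eta.$$
So the values of $u\mapsto\pi(\Lambda u)$ at $0,1,\dots,k$, and hence its coefficients, are bounded in terms of $k$ and $\eta$. It follows that $\pi(1)=1+O(1/\Lambda)$, uniformly over all runs. Choose $\eta$ small and then $\Lambda$ large. ∎

By a *formula* we mean any deterministic rule that selects $\beta_n\in\mathbb R$ from the past iterates and from the values and gradients of $f$ on all the lines searched so far.

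**Proposition 12.** *For every formula and every $N\geq1$, there are $f\in C^\infty(\mathbb R^3)$ satisfying (A2) and (A3) with $k=2$ and $L=\mu=1$, and a point $x_0$, such that the resulting CG run has $\Delta_N\ge\Delta_0/2>0$.*

*Proof.* Let $\chi:\mathbb R^2\to\mathbb R$ be smooth, supported in the open unit disk, and equal to $1$ for $\|u\|\le1/2$. Fix $\varepsilon\in(0,1/4]$ so small that the Hessian of $u\mapsto\chi(u)\langle a,u\rangle$ has norm at most $1/2$ whenever $\|a\|=\varepsilon$. Fix $\Lambda\ge2$, and let $x_0=(w_0,4\sqrt\Lambda)$ with $\|w_0\|=1$.

We construct functions $f_n(w,t)=\Lambda h_n(w)+t^2/2$ and open disks $B_n$, with centers $o_n$ and radii $\varepsilon^n$, such that:

1. $\frac12I\preceq\nabla^2h_n\preceq\frac32I$;
2. $h_n(w)-\frac12\|w-o_n\|^2$ is constant on $B_n$;
3. $B_n$ misses $w_0$ and the projections onto the $w$-plane of the first $n$ lines that the formula searches on $f_n$.

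Start with $h_0=\frac12\|w\|^2$ and $o_0=0$. Given $f_n$, the formula determines the next line. Choose $a$ with $\|a\|=\varepsilon$ so that $o_{n+1}=o_n+\varepsilon^na$ is at distance at least $\varepsilon^{n+1}$ from the projection of that line. Put
$$h_{n+1}(w)=h_n(w)-\varepsilon^{2n}\chi(u)\langle a,u\rangle,\qquad u=(w-o_n)/\varepsilon^n.$$
The change is supported in $B_n$, so it affects neither the earlier searches nor the choice of the new line. The disk $B_{n+1}$ lies in the region $\|u\|\le1/2$. Hence the three properties persist.

Take $f=f_N$, whose minimizer is $(o_N,0)$, and let $V$ be the $w$-plane. Since $\|w_0-o_N\|\le2$, we have $\Delta_0\le11\Lambda$. Thus $|t|\le5\sqrt\Lambda$ and $\|w-o_N\|\le7$ on $C_0$.

Properties 1–3 give $\|g_n\|\ge\Lambda\varepsilon^N/2$ for $n\le N$. So the last coordinate of $g_n/\|g_n\|$ is at most $10\varepsilon^{-N}\Lambda^{-1/2}$ in absolute value. By (7) and (8), applied to $d_n$ with $n<N$, the last coordinate of $d_n/\|d_n\|$ is at most $\sqrt N$ times this bound.

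Each step moves $w$ by at most $14$. Hence, if $\Lambda$ was chosen large in terms of $N$, the total change in $t$ is at most $1$, and
$$\Delta_N\ge\tfrac12(4\sqrt\Lambda-1)^2\ge6\Lambda\ge\Delta_0/2.\qquad∎$$

On the same function, Remark 7 provides parameters that reach the minimizer in at most three steps.

## 5. Application to compressed sensing and minimax problems

**Compressed sensing.** The signal recovery model of [7] has the form
$$f(x)=\tfrac12\|Ax-b\|^2+\rho\sum_{i=1}^m\psi_\lambda(|x_i|),\qquad A\in\mathbb R^{k\times m},\quad k\ll m.$$
Here $\rho>0$, and the Huber function $\psi_\lambda(u)$ equals $u^2/(2\lambda)$ for $u\le\lambda$ and $u-\lambda/2$ otherwise. Assumption (A3) holds with $\mu=0$, $L=\rho/\lambda$, and $V$ containing the row space of $A$.

The function $u\mapsto\psi_\lambda(\sqrt u)$ is concave and vanishes at $0$, so it is subadditive. This gives $f(x)\ge\rho(\|x\|-\lambda/2)$. For $x_0=0$ we obtain (A1) and $R\le\|b\|^2/\rho+\lambda$. By Theorem 9(b), some CG run of length at most $j(2k+1)$ achieves
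$$f(x^+)-f^*\le\frac{\rho}{\lambda j}\Big(\frac{\|b\|^2}{\rho}+\lambda\Big)^2.$$
This bound depends neither on the entries of $A$ nor on the length of the signal.

**Minimax problems.** Let $f_0,\dots,f_k$ be $C^2$ functions with $\mu I\preceq\nabla^2f_i\preceq LI$, where $\mu>0$ and $k<m$. Their smoothed maximum is $f=\lambda\log\sum_ie^{f_i/\lambda}$. With $\pi_i=e^{(f_i-f)/\lambda}$,
$$\nabla^2f=\sum_i\pi_i\nabla^2f_i+\frac1\lambda\sum_i\pi_i(\nabla f_i-\nabla f)(\nabla f_i-\nabla f)^T.$$
The first sum lies between $\mu I$ and $LI$. The second is positive semidefinite of rank at most $k$, and its range moves with $x$. So (A2) holds, and Theorem 8 gives a linear rate that does not deteriorate as the smoothing parameter $\lambda$ tends to zero.

## 6. Conclusions

With suitable parameters, the CG recurrence converges globally on a $C^2$ strongly convex function at a rate that does not depend on the $k$ largest Hessian eigenvalues. This remains true when the corresponding eigenvectors move. Cycles of $k+1$ steps are necessary and sufficient, as for quadratics, but no formula based on past line searches supplies the parameters.

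Three questions remain open. We do not know whether the factor $(L/\mu)^2$ in Theorem 8 can be reduced to $L/\mu$, and we have not optimized the power of $k$. We also do not know whether nonnegative parameters suffice, or whether a moderate number of trial evaluations can locate good ones.
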